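# A Polynomial Algorithm for the Piecewise Convex Dual of the Minimum Cost Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable minimization over the constraints dual to minimum cost network flow, with $n$ node variables of range $U$, $m$ constraints, convex arc functions and nonconvex node functions. Ahuja, Hochbaum, and Orlin solved this problem in time polynomial in $U$, and in time polynomial in $\log U$ when all functions are convex. We extend the polynomial case to node functions whose convexity fails at $K$ points in total, provided that these points are given. The running time is polynomial in $n$, $m$, $K$, and $\log U$. Our main result concerns integer-valued functions of magnitude at most $C$, given by evaluation oracles. For these, a deterministic polynomial algorithm finds an exact optimum while evaluating each function only $O((K+1)\log^3((m+n)UC))$ times. This is optimal up to the logarithmic factors, since even randomized algorithms need $\Omega(mK)$ evaluations in total. The analysis rests on a theorem that $O(K+1)$ linear pieces per function suffice to certify the optimal value.

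**Key Words.** Nonlinear integer programming, Piecewise convex function, Oracle complexity, Submodular function, Network flow.

## 1. Introduction.

The subject of this paper is the following problem of Ahuja, Hochbaum, and Orlin [AHO1]:

$$\text{(Dual)}\qquad\begin{array}{ll}\text{Min}&\displaystyle\sum_{j=1}^n w_j(x_j)+\sum_{(i,j)\in E_1}e_{ij}(z_{ij})\\ \text{subject to}&x_i-x_j\le c_{ij}+z_{ij}\quad\text{for }(i,j)\in E_1,\\ &x_i-x_j\le c_{ij}\quad\text{for }(i,j)\in E_2,\\ &\ell_j\le x_j\le u_j,\quad \beta_{ij}\le z_{ij}\le\gamma_{ij},\quad \mathbf x,\mathbf z\text{ integer}.\end{array}$$

The bounds and right-hand sides are integers, and the functions $e_{ij}$ are convex. There are $m=|E_1|+|E_2|$ constraints, and a pair $(i,j)$ may occur in several of them. When the $w_j$ are also convex the problem is called (Convex Dual).

We call $(j,\theta)$ a *concave point* if $\theta$ is an integer with $\ell_j<\theta<u_j$ and

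$$2w_j(\theta)>w_j(\theta-1)+w_j(\theta+1).$$

Let $K$ be the total number of concave points. Thus $K=0$ for (Convex Dual), and a function made of $r$ convex pieces contributes at most $2(r-1)$. Fixed charges, price breaks, and truncated error penalties each contribute a constant number of concave points, however large the range of the variable.

Throughout, the list of concave points is part of the input, and the functions are accessed by evaluating them at integers. Without the list, even a single variable could hide its minimum at any point of its range.

1.1. *Prior Research.* It is shown in [AHO1] that (Dual) is a minimum cut problem on $O(nU)$ nodes and $O(nU+mU^2)$ arcs; see also Ishikawa [I]. Using the proximity theorem of Hochbaum and Shanthikumar [HS], the same paper solves (Convex Dual) by $O(\log U)$ minimum cuts on graphs with $O(n^2)$ nodes. Other polynomial algorithms for the convex case appear in [AHO2] and [KS].

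Minimum cuts and minimum cost flows with integer data can now be computed in almost-linear time [CKL], and in near-linear expected time by an algorithm of Wice [W]. These results speed up both algorithms of [AHO1], but the one for nonconvex functions remains pseudopolynomial.

Polynomial algorithms are known for some special nonconvex objectives. Kumar [K] treats piecewise constant $w_j$ with $E_1=\emptyset$. The feasibility of a transshipment over time can be expressed as an instance of (Dual) with linear $e_{ij}$ and a step function at each terminal. Hoppe and Tardos [HT] solve that problem by submodular function minimization; see the survey [S]. Han, Gómez, and Pang [HGP] reduce convex submodular problems with indicator variables to submodular function minimization. Zambelli [Z] uses discrete convexity to solve mixed-integer dual network problems.

1.2. *The Main Contributions.* Let $U\ge2$ bound all the ranges $u_j-\ell_j$ and $\gamma_{ij}-\beta_{ij}$. We call an instance *integer-valued* if its functions take integer values of magnitude at most $C\ge1$. For such instances we put $\Lambda=\log_2((m+n)UC)$, and $\tilde O$ hides powers of $\Lambda$.

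1. For real-valued functions, (Dual) reduces to $(K+1)^{O(1)}$ instances of (Convex Dual). It is therefore solvable in time polynomial in $n$, $m$, $K$, and $\log U$ (Theorem 2.1).
2. An integer-valued instance is solved by a deterministic algorithm that evaluates each function $O((K+1)\Lambda^3)$ times. Its running time is $\tilde O((m+n)(K+1))$ plus a polynomial in $n$, $K$, and $\Lambda$ (Theorem 4.1). This is the main result.
3. An integer-valued instance can also be solved in expected time $\tilde O((m+n)(K+1)^2+K^3)$. If only a fixed number of the $w_j$ are nonconvex, expected time $\tilde O((m+n)(K+1))$ suffices (Theorem 4.2).
4. For $m\ge n$ and $2\le K<U$, every algorithm with success probability at least $2/3$ needs $\Omega(mK)$ evaluations in the worst case (Theorem 5.1).

Item 1 uses the partial minimization principle of Topkis [T], much as [HGP] does, and we claim no novelty for that technique. Combined with the algorithm of [LSW], it evaluates each function $\tilde O((K+1)^2)$ times. To reach item 2 by that route one would need to minimize submodular functions with nearly linearly many queries, which to our knowledge is open.

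We proceed differently. We keep a piecewise linear lower bound on each convex term and refine it so that the gap to the optimum is halved. Every refinement multiplies the number of pieces. We prove that the pieces can always be cut back to $6K+3$ per term without lowering the minimum. The proof adapts the terminal-splitting idea of [HT].

The improvement over [AHO1] concerns instances in which $K$ is small relative to $U$, and it is exponential when $K$ is polynomial and $U$ is exponential in $n$. We obtain no improvement when almost every point is concave. Also, while the number of evaluations is nearly optimal, our running times are not shown to be optimal in general.

Section 2 gives the reduction to convex problems. Section 3 proves that few linear pieces certify the optimum, and Section 4 turns this into an algorithm. Section 5 contains the lower bound.

1.3. *Notation.* We write $[K]=\{1,\dots,K\}$ and $t^+=\max\{t,0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $y(S)=\sum_{k\in S}y_k$. Componentwise maximum and minimum are denoted by $\vee$ and $\wedge$. A function $G$ is *submodular* if $G(\mathbf p\vee\mathbf q)+G(\mathbf p\wedge\mathbf q)\le G(\mathbf p)+G(\mathbf q)$ for all $\mathbf p,\mathbf q$. Evaluations, comparisons, and arithmetic operations take unit time.

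We use three published facts about a submodular set function $g$ on $[K]$.

- It can be minimized deterministically with $(K+1)^{O(1)}$ evaluations and arithmetic operations [IFF].
- If it is integer-valued with $|g|\le R$, it can be minimized with $O(K^2\log KR)$ evaluations and $O(K^3\log^{O(1)}KR)$ further time, in expectation [LSW].
- There is a vector $\mathbf y$ such that $y(S)\le g(S)-g(\emptyset)$ for all $S$, with equality for $S=[K]$, and $g(\emptyset)+\sum_k\min\{y_k,0\}=\min g$. This is the min–max theorem of Edmonds [E].

## 2. A Polynomial Algorithm.

We first separate the objective into a convex part and $K$ explicit concave terms. We then replace each concave term by a binary choice between two linear functions.

2.1. *A Standard Form.* Translate the variables so that $\ell_j=0$, and add a variable $x_0$ fixed at $0$. For $(i,j)\in E_1$, find a minimizer $z^*_{ij}$ of $e_{ij}$ by binary search, using $O(\log U)$ evaluations. A difference $t=x_i-x_j$ is allowed if $t\le c_{ij}+\gamma_{ij}$. Its least cost is then $e_{ij}(\max\{z^*_{ij},t-c_{ij}\})$, which is convex in $t$. This eliminates $\mathbf z$. A constraint in $E_2$ is represented by the zero function on $t\le c_{ij}$.

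Let $(j_k,\theta_k)$, $k\in[K]$, be the concave points, and put

$$d_k=2w_{j_k}(\theta_k)-w_{j_k}(\theta_k-1)-w_{j_k}(\theta_k+1)>0.$$

The function $w_j(t)+\sum_{k:j_k=j}d_k(t-\theta_k)^+$ has nonnegative second differences. We regard it as a convex function of $t=x_j-x_0$ on $[0,u_j]$.

Finally, add together all the convex functions that belong to the same ordered pair, and intersect their domains. We obtain a set $A$ of at most $\min\{m+n,(n+1)^2\}$ pairs. Each $a=(i,j)\in A$ has a convex function $f_a$ on an interval of integers $D_a\subseteq[-U,U]$. With $t_a(\mathbf x)=x_i-x_j$, the problem is to minimize

$$F(\mathbf x)=\sum_{a\in A}f_a(t_a(\mathbf x))-\sum_{k=1}^K d_k(x_{j_k}-\theta_k)^+\tag{2.1}$$

over the finite set

$$X=\{\mathbf x\in\mathbb Z^n:\ t_a(\mathbf x)\in D_a\text{ for all }a\in A\}.$$

We assume $X\ne\emptyset$, which is checked by a negative cycle computation, and denote the minimum by $F^*$.

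One evaluation of $f_a$ requires one evaluation of each original function merged into it. The sums involving the $d_k$ are read from tables of prefix sums. For an integer-valued instance, the $d_k$ and the values of the $f_a$ are integers of magnitude $2^{O(\Lambda)}$.

2.2. *A Reduction to Convex Problems.* For $\boldsymbol\sigma\in[0,1]^K$ define

$$H_{\boldsymbol\sigma}(\mathbf x)=\sum_{a\in A}f_a(t_a(\mathbf x))-\sum_{k=1}^K\sigma_kd_k(x_{j_k}-\theta_k),\qquad G(\boldsymbol\sigma)=\min_{\mathbf x\in X}H_{\boldsymbol\sigma}(\mathbf x).$$

Computing $G(\boldsymbol\sigma)$ is an instance of (Convex Dual). Since $F(\mathbf x)=\min_S H_{\mathbf 1_S}(\mathbf x)$, we have

$$F^*=\min_{S\subseteq[K]}G(\mathbf 1_S).\tag{2.2}$$

If $S$ attains this minimum, then every minimizer of $H_{\mathbf 1_S}$ minimizes $F$. Fractional values of $\boldsymbol\sigma$ will be needed in Section 3.

LEMMA 2.1. *The function $G$ is continuous and submodular on $[0,1]^K$.*

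PROOF. It is the minimum of finitely many affine functions, and hence continuous.

Let $\mathbf x,\mathbf x'\in X$. The numbers $t_a(\mathbf x\vee\mathbf x')$ and $t_a(\mathbf x\wedge\mathbf x')$ lie between $t_a(\mathbf x)$ and $t_a(\mathbf x')$, and the two pairs have the same sum. Thus $X$ is closed under $\vee$ and $\wedge$, and each $f_a(t_a(\cdot))$ is submodular by convexity. For real numbers $\sigma,\sigma',s,s'$ we also have

$$(\sigma\vee\sigma')(s\vee s')+(\sigma\wedge\sigma')(s\wedge s')\ge\sigma s+\sigma's'.$$

Since $d_k>0$, it follows that

$$H_{\boldsymbol\sigma\vee\boldsymbol\sigma'}(\mathbf x\vee\mathbf x')+H_{\boldsymbol\sigma\wedge\boldsymbol\sigma'}(\mathbf x\wedge\mathbf x')\le H_{\boldsymbol\sigma}(\mathbf x)+H_{\boldsymbol\sigma'}(\mathbf x').$$

Choose $\mathbf x$ and $\mathbf x'$ to minimize the two terms on the right. □

THEOREM 2.1. *Given its $K$ concave points, (Dual) can be solved with $(K+1)^{O(1)}$ calls to an algorithm for (Convex Dual), and hence in time polynomial in $n$, $m$, $K$, and $\log U$.*

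PROOF. By Lemma 2.1, the algorithm of [IFF] finds a set $S$ attaining (2.2). One more call gives a minimizer of $H_{\mathbf 1_S}$. Each call takes polynomial time by [AHO1] or [AHO2]. □

Everything in this subsection remains valid if the $f_a$ in (2.1) are replaced by other convex functions on the same domains.

## 3. A Staircase Theorem.

The usual certificate for the minimum in (2.2) combines $O(K)$ orderings of $[K]$, and so involves $O(K^2)$ values of $G$. We show that $2K$ values suffice if fractional points are allowed. These points are used only in the analysis and are never computed.

3.1. *Short Staircases.* A *staircase* is a sequence $\mathbf p^0\le\mathbf p^1\le\dots\le\mathbf p^r$ in $[0,1]^K$ in which each step is assigned to one coordinate and changes no other. Steps of length zero are permitted. The *charge* of coordinate $k$ is the sum of $G(\mathbf p^s)-G(\mathbf p^{s-1})$ over the steps assigned to $k$.

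The next lemma is an abstract version of the way Hoppe and Tardos [HT] turn a feasible transshipment over time into a single lexicographically maximal flow.

LEMMA 3.1. *Let $G$ be continuous on $[0,1]^K$. Let $\emptyset\ne N\subseteq[K]$, $\mathbf p\in[0,1]^K$, and $\mathbf y\in\mathbb R^N$ satisfy*

$$y(S)\le G(\mathbf p\vee\mathbf 1_S)-G(\mathbf p)\quad\text{for all }S\subseteq N,\quad\text{with equality for }S=N.\tag{3.1}$$

*Then there is a staircase from $\mathbf p$ to $\mathbf p\vee\mathbf 1_N$ with at most $2|N|-1$ steps, all assigned to coordinates in $N$, whose charges are $\mathbf y$.*

PROOF. We use induction on $|N|$. If $|N|=1$, one step suffices.

Otherwise fix $k\in N$. For $\tau\in[p_k,1]$ let $\mathbf p(\tau)$ be $\mathbf p$ with coordinate $k$ raised to $\tau$, and put

$$\delta(\tau)=\min_{\emptyset\ne S\subseteq N\setminus\{k\}}\big[G(\mathbf p(\tau)\vee\mathbf 1_S)-G(\mathbf p(\tau))-y(S)\big].$$

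This function is continuous, and $\delta(p_k)\ge0$ by (3.1). Taking $S=N\setminus\{k\}$, and using (3.1) for $N$ and for $\{k\}$, gives

$$\delta(1)\le y_k-\big[G(\mathbf p\vee\mathbf 1_{\{k\}})-G(\mathbf p)\big]\le0.$$

Hence $\delta(\tau)=0$ for some $\tau$. Let $T$ attain the minimum at this $\tau$. Then $T$ is a nonempty proper subset of $N$.

Take the first step from $\mathbf p$ to $\mathbf q=\mathbf p(\tau)$, and obtain $\mathbf y'$ from $\mathbf y$ by subtracting $G(\mathbf q)-G(\mathbf p)$ from $y_k$. The triple $(N,\mathbf q,\mathbf y')$ satisfies (3.1). Indeed, for sets containing $k$ both sides have decreased by the same amount, and for the other sets the inequality follows from $\delta(\tau)=0$. Moreover, equality now holds for $T$.

Consequently $(T,\mathbf q,\mathbf y'|_T)$ satisfies (3.1). So does $(N\setminus T,\ \mathbf q\vee\mathbf 1_T,\ \mathbf y'|_{N\setminus T})$, as one sees by subtracting the equality for $T$ from the relation for $S\cup T$. Append to the first step the two staircases given by induction. The charges are $\mathbf y$, and the number of steps is at most

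$$1+(2|T|-1)+(2|N\setminus T|-1)=2|N|-1.\qquad\square$$

THEOREM 3.1. *Let $G$ be continuous and submodular on $[0,1]^K$. There is a nonempty set $\Sigma\subseteq[0,1]^K$ of at most $\max\{1,2K\}$ points such that every submodular $G'$ on $[0,1]^K$ that agrees with $G$ on $\Sigma$ satisfies*

$$\min_S G'(\mathbf 1_S)\ge\min_S G(\mathbf 1_S).$$

PROOF. The case $K=0$ is trivial. Otherwise let $\mathbf y$ be given by Edmonds' theorem for $g(S)=G(\mathbf 1_S)$. Apply Lemma 3.1 with $N=[K]$ and $\mathbf p=\mathbf 0$, and let $\Sigma$ consist of the points $\mathbf p^0,\dots,\mathbf p^r$ of the staircase.

Fix $S$, and put $\mathbf q^s=\mathbf p^s\wedge\mathbf 1_S$, so that $\mathbf q^0=\mathbf 0$ and $\mathbf q^r=\mathbf 1_S$. If step $s$ is assigned to a coordinate outside $S$, then $\mathbf q^s=\mathbf q^{s-1}$. If it is assigned to a coordinate in $S$, then $\mathbf q^s\vee\mathbf p^{s-1}=\mathbf p^s$ and $\mathbf q^s\wedge\mathbf p^{s-1}=\mathbf q^{s-1}$. In that case submodularity gives

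$$G'(\mathbf q^s)-G'(\mathbf q^{s-1})\ge G'(\mathbf p^s)-G'(\mathbf p^{s-1})=G(\mathbf p^s)-G(\mathbf p^{s-1}).$$

Summing over the steps yields

$$G'(\mathbf 1_S)\ge G(\mathbf 0)+y(S)\ge G(\mathbf 0)+\sum_k\min\{y_k,0\}=\min g.\qquad\square$$

3.2. *Small Piecewise Linear Models.* A *secant* of $f_a$ is an affine function that agrees with $f_a$ at two consecutive points of $D_a$. If $D_a$ is a single point, we use the constant function. By convexity, a secant is at most $f_a$ on all of $D_a$.

A *model* $\mathcal L$ consists of a nonempty set $\mathcal L_a$ of secants for each $a\in A$. A *submodel* is a model obtained by deleting secants. Let $f_a^{\mathcal L}$ be the maximum of the secants in $\mathcal L_a$. Replacing each $f_a$ by this convex function defines $F^{\mathcal L}$, $H^{\mathcal L}_{\boldsymbol\sigma}$, and $G^{\mathcal L}$. The set $X$ and the concave terms are unchanged. The *value* of the model is

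$$\mu(\mathcal L)=\min_{\mathbf x\in X}F^{\mathcal L}(\mathbf x)\le F^*.$$

Deleting secants cannot increase the value.

We need the standard optimality criterion of discrete convex analysis [M], and include its short proof. The *neighbors* of $\mathbf x$ are the points of $X$ of the form $\mathbf x\pm\mathbf 1_J$ with $J\subseteq[n]$.

LEMMA 3.2. *Let $\Psi$ be the sum of an affine function and convex functions of the $t_a(\mathbf x)$. If no neighbor of $\mathbf x\in X$ has a smaller value of $\Psi$, then $\mathbf x$ minimizes $\Psi$ on $X$.*

PROOF. Let $\mathbf x+\mathbf v\in X$, with $v_0=0$. Write $\mathbf v$ as the sum of the vectors $\mathbf 1_{\{j:v_j\ge r\}}$ and $-\mathbf 1_{\{j:v_j\le-r\}}$ for $r=1,\dots,U$, and call these vectors $\mathbf v^1,\mathbf v^2,\dots$.

For each $a$, exactly $|t_a(\mathbf v)|$ of the numbers $t_a(\mathbf v^q)$ are nonzero, and those equal the sign of $t_a(\mathbf v)$. Hence every $\mathbf x+\mathbf v^q$ lies in $X$. Convexity, applied to each term, gives

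$$\Psi(\mathbf x+\mathbf v)-\Psi(\mathbf x)\ge\sum_q\big[\Psi(\mathbf x+\mathbf v^q)-\Psi(\mathbf x)\big]\ge0.\qquad\square$$

THEOREM 3.2. *Every model has a submodel of the same value with at most $6K+3$ secants for each $a\in A$.*

PROOF. By Lemma 2.1, Theorem 3.1 applies to $G^{\mathcal L}$. Let $\Sigma$ be the resulting set. For each $\boldsymbol\sigma\in\Sigma$ choose a minimizer $\mathbf x^{\boldsymbol\sigma}$ of $H^{\mathcal L}_{\boldsymbol\sigma}$. For each $a$, and each $t\in D_a$ with $|t-t_a(\mathbf x^{\boldsymbol\sigma})|\le1$, keep one secant that attains $f_a^{\mathcal L}(t)$. This gives a submodel $\mathcal L'$ with at most $3|\Sigma|\le6K+3$ secants per term.

For $\boldsymbol\sigma\in\Sigma$, the functions $H^{\mathcal L'}_{\boldsymbol\sigma}$ and $H^{\mathcal L}_{\boldsymbol\sigma}$ agree at $\mathbf x^{\boldsymbol\sigma}$ and at all its neighbors. By Lemma 3.2, $\mathbf x^{\boldsymbol\sigma}$ also minimizes $H^{\mathcal L'}_{\boldsymbol\sigma}$. Thus $G^{\mathcal L'}$ agrees with $G^{\mathcal L}$ on $\Sigma$, and it is submodular by Lemma 2.1. Theorem 3.1 and (2.2) give $\mu(\mathcal L')\ge\mu(\mathcal L)$. The reverse inequality holds for every submodel. □

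## 4. A Refine-and-Prune Algorithm.

In this section the instance is integer-valued. Every secant then has integer coefficients. There is also a number $B=2^{O(\Lambda)}$ such that $0\le f_a-L\le B$ on $D_a$ for every $a$ and every secant $L$ of $f_a$. Each secant is stored with the points that define it.

4.1. *The Algorithm and Its Number of Evaluations.* The refinement step recovers at least half of the error of a model at every point simultaneously. It uses geometrically spaced function values, a device familiar from [HKM]. Repeatedly solving a coarse approximation of what remains to be optimized is also the approach of [AKM] to decomposable submodular functions.

LEMMA 4.1. *Given a model $\mathcal L$, one can construct a model $\mathcal L^+$ containing it such that*

$$F^{\mathcal L^+}(\mathbf x)\ge\tfrac12\big(F^{\mathcal L}(\mathbf x)+F(\mathbf x)\big)\quad\text{for all }\mathbf x\in X.\tag{4.1}$$

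*For each $a$, the construction evaluates $f_a$ at $O(|\mathcal L_a|\Lambda^2)$ points, and $|\mathcal L_a^+|=O(|\mathcal L_a|\Lambda)$.*

PROOF. Nothing is needed if $D_a$ is a single point. Otherwise let $L\in\mathcal L_a$ be the secant through $s$ and $s+1$, and put $\rho=f_a-L$. This function is convex, nonnegative, and integer-valued, and it vanishes at $s$ and $s+1$. It is therefore nondecreasing to the right of $s$ and nonincreasing to the left of $s+1$.

For $i=0,1,\dots,\lfloor\log_2B\rfloor$, find by binary search the least $t_i>s$ in $D_a$ with $\rho(t_i)\ge2^i$, if there is one. Add the secant $L_i$ through $t_i-1$ and $t_i$. Proceed symmetrically on the left. This adds $O(\Lambda)$ secants for each $L$ and uses $O(\Lambda\log U)$ evaluations.

Suppose that $t>s$ and $2^i\le\rho(t)<2^{i+1}$. Then $t\ge t_i$. The affine function $L_i-L$ has positive slope and equals $\rho(t_i)$ at $t_i$. Hence

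$$L_i(t)-L(t)\ge2^i>\rho(t)/2.$$

The same argument applies on the left, and $L$ itself serves wherever $\rho=0$. So $f_a^{\mathcal L^+}\ge(L+f_a)/2$ on $D_a$. Take the maximum over $L\in\mathcal L_a$ and sum over $a$. The concave terms are common to the three functions in (4.1), so the inequality follows. □

**Refine-and-Prune Algorithm**

*Step 0.* Let $\mathcal L$ consist of one arbitrary secant of each $f_a$.

*Step 1.* Construct $\mathcal L^+$ as in Lemma 4.1.

*Step 2.* Find a minimizer $\mathbf x$ of $F^{\mathcal L^+}$. If $\mu(\mathcal L^+)=\mu(\mathcal L)$, return $\mathbf x$.

*Step 3.* Examine each secant of $\mathcal L^+$ once. Delete it if what remains is a model of the same value. Call the result $\mathcal L$ and return to Step 1.

All values and minimizers of models are computed by Theorem 2.1. Since the models are explicit, Steps 2 and 3 make no evaluation of the input functions.

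THEOREM 4.1. *Given an integer-valued instance of (Dual) and its $K$ concave points, the Refine-and-Prune Algorithm deterministically finds an optimal solution. It evaluates each $w_j$ and each $e_{ij}$ at $O((K+1)\Lambda^3)$ points. Its running time is $\tilde O((m+n)(K+1))$ plus a polynomial in $n$, $K$, and $\Lambda$.*

PROOF. Suppose that the algorithm returns $\mathbf x$, and let $\mu=\mu(\mathcal L)=\mu(\mathcal L^+)$. By (4.1),

$$\mu=F^{\mathcal L^+}(\mathbf x)\ge\tfrac12(\mu+F(\mathbf x)).$$

Thus $F(\mathbf x)\le\mu\le F^*$, and $\mathbf x$ is optimal.

Next we count the iterations. Taking minima in (4.1) gives

$$F^*-\mu(\mathcal L^+)\le\tfrac12\big(F^*-\mu(\mathcal L)\big).$$

Step 3 preserves the value. The gap $F^*-\mu(\mathcal L)$ is a nonnegative integer, initially at most $|A|B$. It therefore vanishes after $O(\Lambda)$ iterations, and the algorithm stops in the next one.

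We claim that the model left by Step 3 has no proper submodel of the same value. Suppose that $\mathcal L'$ were one, and let $L$ be a surviving secant that is not in $\mathcal L'$. When $L$ was examined, the current model without $L$ contained $\mathcal L'$. It therefore had the same value, and $L$ would have been deleted. This proves the claim.

By the claim and Theorem 3.2, every execution of Step 1 starts with at most $6K+3$ secants per term. It makes $O((K+1)\Lambda^2)$ evaluations of each $f_a$. Over all iterations, and including the preprocessing of Section 2.1, each input function is evaluated $O((K+1)\Lambda^3)$ times. This work takes time $\tilde O((m+n)(K+1))$.

Finally, each iteration minimizes $O(|A|(K+1)\Lambda)$ models. Each has $|A|\le(n+1)^2$ terms, $O((K+1)\Lambda)$ secants per term, and coefficients of $O(\Lambda)$ bits. By Theorem 2.1 this takes time polynomial in $n$, $K$, and $\Lambda$. □

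4.2. *Running Times When Evaluations Are Cheap.* Step 3 spends computation to save evaluations. If only the total time matters, one can minimize (2.2) directly and use refinement for the convex subproblems alone.

We use the following result [W, Theorem 2.1]. For a minimum cost flow problem with integer data, an optimal flow and optimal integer node potentials can be found in expected time linear in the size of the network, up to factors polylogarithmic in that size and in the data.

LEMMA 4.2. *An integer-valued instance of (Convex Dual) can be solved in expected time $\tilde O(m+n)$.*

PROOF. Run the algorithm with $K=0$. In place of Step 3, keep for each $a$ the at most three secants selected in the proof of Theorem 3.2, using the minimizer found in Step 2. There are then only $O(\Lambda)$ models to minimize, each with $O(\Lambda)$ secants per term.

The linear interpolation of the values of $f_a^{\mathcal L}$ on $D_a$ has $O(\Lambda)$ pieces, with integer slopes and breakpoints. Extend it to the left and right of $D_a$ with slopes $-P$ and $P$. Here $P=2^{O(\Lambda)}$ is an integer exceeding $\sum_a(\max_{D_a}f_a^{\mathcal L}-\min_{D_a}f_a^{\mathcal L})$. The extensions are convex, and no integer point outside $X$ is optimal for their sum.

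This sum is an affine function plus $O(|A|\Lambda)$ terms $u\,(x_i-x_j-c)^+$ with integers $u\ge0$ and $c$. Minimizing it is the linear programming dual of a minimum cost flow problem that has one arc of capacity $u$ and cost $c$ for each such term. Optimal integer potentials, normalized by $x_0=0$, give a minimizer of the model. □

THEOREM 4.2. *Given its $K$ concave points, an integer-valued instance of (Dual) can be solved in expected time $\tilde O((m+n)(K+1)^2+K^3)$. If at most $p$ of the $w_j$ are nonconvex, where $p$ is fixed, it can be solved in expected time $\tilde O((m+n)(K+1))$.*

PROOF. For the first bound, minimize (2.2) by [LSW]. Each value of $G$ takes $O(K)$ time to set up and expected time $\tilde O(m+n)$ to compute, by Lemma 4.2.

For the second bound, note that $F(\mathbf x)=H_{\mathbf 1_S}(\mathbf x)$ for $S=\{k:\theta_k<x_{j_k}\}$. We may therefore restrict (2.2) to sets that consist, for each $j$, of the $s_j$ smallest concave points of $w_j$. By Lemma 2.1 this gives a submodular function $g(\mathbf s)$ on an integer box of dimension at most $p$, whose side lengths sum to $K$. With prefix sums, each value of $g$ costs expected time $\tilde O(m+n)$.

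We minimize $g$ by the divide-and-conquer search known for multidimensional Monge arrays [AP]. Fix the first coordinate at its midpoint, and recursively find a minimizer $\mathbf s$ of this slice. If $s'_1<s_1$, then $\mathbf s'\vee\mathbf s$ lies in the slice, so

$$g(\mathbf s'\wedge\mathbf s)\le g(\mathbf s')+g(\mathbf s)-g(\mathbf s'\vee\mathbf s)\le g(\mathbf s').$$

The case $s'_1>s_1$ is symmetric. It thus suffices to continue in the box below $\mathbf s$ and the box above $\mathbf s$, each with the slice removed.

There are $O(\log(K+2))$ levels of this recursion. At each level there are at most $K+1$ boxes, and their side lengths sum to at most $K$. Induction on the dimension gives $O((K+1)\log^p(K+2))$ evaluations of $g$ for fixed $p$. □

## 5. A Lower Bound.

We now show that the product of $m$ and $K$ cannot be avoided. Hence, for $m\ge n$ and $K<U$, the number of evaluations in Theorem 4.1 and the second running time in Theorem 4.2 are optimal up to powers of $\Lambda$.

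THEOREM 5.1. *Let $m\ge n\ge2$ and $2\le K<U$. Consider integer-valued instances with these parameters, with $C\le mU^2$, and with one nonconvex function, whose concave points are given. Suppose that a randomized algorithm makes at most $q$ evaluations and solves each such instance with probability at least $2/3$. Then $q\ge mK/12$.*

PROOF. Let $r=\lfloor n/2\rfloor$. Fix $x_{r+1},\dots,x_n$ at zero by their bounds. Give $x_1,\dots,x_r$ the range $[0,U]$, and force them to take a common value $t$ by a cycle of $r$ constraints in $E_2$.

Let $E_1$ consist of $m_1=m-r\ge m/2$ pairs $(i,j)$ with $i\le r<j$. These can be distinct if $m_1\le r(n-r)$. For each pair put $c_{ij}=0$ and $e_{ij}(z)=z^2$ on $[0,U]$. Let $w_1(t)=-m_1t^2$ for $t\le K+1$, and continue $w_1$ linearly with its last slope. All other $w_j$ are zero.

The concave points are $(1,1),\dots,(1,K)$. The least cost of a solution with common value $t$ is zero for $t\le K+1$, and is $m_1(t-K)(t-K-1)>0$ for larger $t$. Call this the base instance.

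Now choose one constraint of $E_1$ and one $s\in[K]$, and lower the value $e_{ij}(s)$ for that constraint by one. The function stays convex and nondecreasing. In each of these $m_1K$ modified instances, every optimal solution has $t=s$.

Fix the random choices of the algorithm and run it on the base instance. It returns the same answer on every modified instance whose altered value it did not query, and this answer is correct for at most one $s$. It therefore solves at most $q+m_1$ of the modified instances. Averaging over the random choices gives

$$\frac23\le\frac{q}{m_1K}+\frac1K\le\frac{q}{m_1K}+\frac12.$$

Hence $q\ge m_1K/6\ge mK/12$. □
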